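# Mean curves of sparse longitudinal data on singular spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trees, shapes and low-rank covariance matrices lie in spaces with singularities. There the Fréchet mean curve of a smooth process need not be differentiable, and local Fréchet regression can lose its usual rate. We show that this loss can be avoided. Let the space be compact and geodesic, of finite doubling dimension, with curvature bounded below, or with curvature bounded above and small diameter. Suppose that the Fréchet function grows quadratically and that the recorded curves, errors included, have bounded speed and acceleration. Then a multiscale estimator based on $n$ subjects with $m$ random visits each has integrated squared error $O\{(nm)^{-4/5}+n^{-1}\}$, the Euclidean minimax rate. Neither smoothness of the mean nor a cut locus condition is needed. On tree spaces and quotients of manifolds we obtain uniform rates for every integer order of path smoothness, and covariance rates for Lipschitz features. Finite doubling dimension cannot be dropped: we construct a bounded Hadamard space on which the minimax rate is $(nm)^{-2/3}+n^{-1}$, although all curves are geodesics.

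**KEYWORDS** Alexandrov space, cut locus, Fréchet regression, functional data analysis, minimax rate, stratified space

## 1 | INTRODUCTION

Sparse longitudinal data are usually analyzed by pooling subjects and smoothing over time (Yao *et al.*, 2005). For twice differentiable real trajectories, the optimal integrated squared error for the mean is of order $(nm)^{-4/5}+n^{-1}$ (Cai and Yuan, 2011). Dai *et al.* (2021) obtained Euclidean rates on smooth Riemannian manifolds, for smooth trajectories that keep away from the cut locus of the mean. An intrinsic version is due to Shao *et al.* (2022). Chang and Hu (2026) give minimax rates for a smooth mean, in a region where the squared distance is smooth and strongly convex.

Dai *et al.* (2021) left open the cases of high curvature, stratified spaces and infinite dimension. In these settings smooth trajectories no longer produce a smooth mean. A population of trees moving along geodesics can have a mean curve with a corner, where local linear Fréchet regression converges no faster than $n^{-1/3}$ (Section 4.1).

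Existing theory for metric spaces does not remove this difficulty. Rates beyond $n^{-1/3}$ rest on conditional densities that are smooth in time (Petersen and Müller, 2019; Chen and Müller, 2022; Schötz, 2022), or on a mean that is well approximated by geodesics (Schötz, 2022). Path smoothness implies neither. Total variation penalties (Lin and Müller, 2021) and local averaging (Schötz, 2026) allow corners, with the guarantee $n^{-1/3}$ under first-order regularity.

Our approach smooths in the response space as well as in time. We split the squared distance into components at dyadic spatial scales and give each component its own time bandwidth. A fine component changes quickly along a trajectory, but it is small, so a short window suffices. Such telescoping goes back to Dudley (1969) and also underlies multilevel Monte Carlo (Giles, 2008).

There are four contributions. First, under a one-sided curvature condition, finite doubling dimension and quadratic growth, second-order path smoothness gives the Euclidean integrated rate. Second, on tree spaces and quotients of manifolds we obtain uniform rates for every integer path smoothness, and principal components of Lipschitz features. Third, we show that the Euclidean rate can fail without the doubling condition, and we find the exact worst-case rate over bounded Hadamard spaces. Fourth, Lemma 1 replaces cut locus assumptions by an inequality that holds automatically at a Fréchet mean. It is a quantitative relative of the result of Le and Barden (2014) on the mass of the cut locus, and its exponent $1/2$ recalls the stability of optimal transport maps (Gigli, 2011). The theorems are proved in the Supporting Information.

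## 2 | METHODOLOGY

### 2.1 | Preliminaries for metric spaces

Except in Theorem 4, $(\mathcal M,d)$ is a compact geodesic space, rescaled to have diameter at most 1. We assume:

(M0) Every ball can be covered by $2^D$ balls of half its radius, where $D\ge1$.

(M1) Either (a) $\mathcal M$ is CAT$(\pi^2/4)$, or (b) $\mathcal M$ has Alexandrov curvature at least $-\kappa$.

Case (a) covers CAT(0) spaces and, before rescaling, CAT$(K)$ spaces of diameter at most $\pi/(2\sqrt K)$. Write $f_{pq}(y)=d^2(p,y)-d^2(q,y)$. This function is 4-Lipschitz and bounded by $2d(p,q)$.

In case (a), squared distances are convex along geodesics, and
$$|f_{pq}(y)-f_{pq}(y')|\le \pi\, d(p,q)\,d(y,y').\tag{1}$$
Indeed, angle comparison with a hemisphere shows that the logarithm map into each tangent cone is $\pi/2$-Lipschitz. Integrating the first variation formula from $q$ to $p$ then gives (1); see Bridson and Haefliger (1999, Chapter II.3).

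In case (b), there is $\lambda=\lambda(\kappa)$ such that every unit-speed geodesic segment extends to a 1-Lipschitz curve $\gamma:\mathbb R\to\mathcal M$ for which
$$s\mapsto d^2(\gamma(s),y)-\lambda s^2\quad\text{is concave for every }y.\tag{2}$$
These are the quasigeodesics of Perelman and Petrunin. A segment is continued at each end by a quasigeodesic in a polar direction (Petrunin, 2007, Sections 1.3 and 5, Appendix A).

### 2.2 | Statistical model

We observe times $T_{il}\in[0,1]$ and responses
$$Y_{il}=Z_{il}(T_{il}),\qquad i=1,\dots,n,\quad l=1,\dots,m,$$
where each $Z_{il}$ is distributed as a random curve $Z:[0,1]\to\mathcal M$. Put $N=nm$ and fix $L\ge1$. We take $n\ge3$ and $m\le n$, since further visits can be discarded without changing any rate below.

(Y0) The vectors $(Z_{i1},\dots,Z_{im})$ are independent and identically distributed (i.i.d.), with exchangeable components. The times are i.i.d., independent of the curves, with density between $1/L$ and $L$.

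Error-free data correspond to $Z_{il}=X_i$. Letting the curve depend on the visit allows measurement error. For example, one obtains the tangent noise model of Dai *et al.* (2021) when the errors have i.i.d. coordinates in a smooth frame along the mean.

The target is the minimizer $\mu(t)$ of $F(p,t)=E\,d^2(p,Z(t))$. Under the centering condition of Dai *et al.* (2021), it is also the mean of the latent process. We use the following conditions.

(Z0) $F(p,t)-F(\mu(t),t)\ge d^2(p,\mu(t))/L$ for all $p$ and $t$.

(Z1) Almost surely, $Z$ is $L$-Lipschitz.

(Z2) Almost surely, $t\mapsto Lt^2\pm d^2(z,Z(t))$ is convex for every $z$, with sign $+$ in case (a) and $-$ in case (b).

Condition (Z0) always holds in CAT(0) spaces (Sturm, 2003, Proposition 4.4). Condition (Z2) is a weak form of bounded acceleration. Given (Z1), it holds with a larger $L$ if $Z(t)$ is within $Lu^2$ of a midpoint of $Z(t-u)$ and $Z(t+u)$ for all small $u$. This includes geodesics, and Riemannian curves with bounded covariant acceleration.

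### 2.3 | Estimation

Let $r_j=2^{-j}$, and let $\{z_{ja}\}_a$ be a maximal $r_j$-separated subset of $\mathcal M$. Choose continuous cutoffs $\chi_{ja}:\mathcal M\to[0,1]$ that equal 1 within distance $r_j$ of $z_{ja}$ and vanish at distance $2r_j$ or more. The *default cutoffs* are $\chi_{ja}=\chi\{d^2(z_{ja},\cdot)/r_j^2\}$ for a fixed smooth $\chi$. Define
$$\psi_{ja}=\frac{\chi_{ja}}{\sum_b\chi_{jb}},\qquad S_jf=\sum_af(z_{ja})\psi_{ja},\qquad \Delta_j=S_j-S_{j-1},\qquad S_{-1}=0 .$$

Fix an integer $\beta\ge1$. Let $U(u)=(1,u,\dots,u^{\beta-1})^{\mathrm T}1\{|u|\le1\}$ and $U_{il}=U\{(T_{il}-t)/h\}$. The local polynomial weights are
$$w_{il}(t,h)=\frac{e_1^{\mathrm T}\hat B(t,h)^{-1}U_{il}}{Nh},\qquad \hat B(t,h)=\frac1{Nh}\sum_{i,l}U_{il}U_{il}^{\mathrm T},$$
and are set to zero if $\hat B$ is singular.

Given a base bandwidth $h\le1$, let $J$ be the largest integer with $r_J\ge h^{2\beta}$. For $0\le j,k\le J$, put
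$$h_{jk}=\max\big(2^{-k}h\,r_j^{1-\vartheta},\,r_J\big),\qquad \vartheta=\frac1{4\beta(3D+1)} .$$
Then $h_{jk}\le r_j$. Let $\hat\mu_k(t)$ be a measurable minimizer over $p\in\mathcal M$ of
$$\hat F_k(p,t)=\sum_{j=0}^J\sum_{i,l}w_{il}(t,h_{jk})\,\{\Delta_jd^2(p,\cdot)\}(Y_{il}).\tag{3}$$
With equal bandwidths the sum over $j$ would telescope, giving essentially local Fréchet regression.

For $\beta=2$ we select $k$ by a rule of the type in Lepski *et al.* (1997) and Goldenshluger and Lepski (2011). With $\epsilon=N^{-2/5}+n^{-1/2}$ and $\pi_k=(k+1)2^{k/2}\epsilon$, let $\hat k(t)$ minimize
$$\mathrm{crit}(k)=\pi_k+\max_{k'\ge k}\big\{d(\hat\mu_k(t),\hat\mu_{k'}(t))-2\pi_{k'}\big\}_+,$$
and set $\hat\mu(t)=\hat\mu_{\hat k(t)}(t)$.

### 2.4 | Covariance and principal components

Let $m\ge2$. Let $\Phi:\mathcal M^2\to\mathbb R^{D'}$ be a known feature map, bounded by $L$ and $L$-Lipschitz in each argument. Define
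$$\Gamma(s,t)=E\big[\Phi(\mu(s),Z_{11}(s))\,\Phi(\mu(t),Z_{12}(t))^{\mathrm T}\big].$$
For $\Phi(p,y)=\mathrm{Log}_p\,y$ in the tangent noise model, this is the covariance function of Dai *et al.* (2021).

Let $\check\mu$ be $\hat\mu_0$ with $h=N^{-1/(2\beta+1)}$, computed from an independent sample of the same size. Splitting one sample changes only the constants. Put $\varphi_t=\Phi(\check\mu(t),\cdot)$ and
$$g_j(y,y')=S_j\varphi_s(y)S_j\varphi_t(y')^{\mathrm T}-S_{j-1}\varphi_s(y)S_{j-1}\varphi_t(y')^{\mathrm T}.$$
With $h_\Gamma=(nm^2)^{-1/(2\beta+2)}$ and $h'_j=h_\Gamma r_j^{1-\vartheta}$, define
$$\hat\Gamma(s,t)=\frac{nm}{m-1}\sum_{j\ge0:\,r_j\ge h_\Gamma^\beta}\ \sum_i\sum_{l\ne l'}w_{il}(s,h'_j)\,w_{il'}(t,h'_j)\,g_j(Y_{il},Y_{il'}),$$
and truncate its entries to $[-L^2,L^2]$.

## 3 | ASYMPTOTIC PROPERTIES

Positive constants $C$ and $c$ depend only on $D,\kappa,L,\beta$ and, for covariances, $D'$.

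**Theorem 1.** *Assume (M0), (M1), (Y0) and (Z0)–(Z2). With the default cutoffs, $\beta=2$ and $h=N^{-1/5}$,*
$$E\int_0^1d^2(\hat\mu(t),\mu(t))\,dt\le C\big\{(nm)^{-4/5}+n^{-1}\big\}.$$

This is already the minimax rate when $\mathcal M$ is an interval (Stone, 1982; Cai and Yuan, 2011). The constant involves no injectivity radius, no derivative of the curvature and no description of the singular set. In case (a), large negative curvature matters only through $D$.

For uniform rates and higher smoothness we need cutoffs that are smooth along the trajectories.

(Z3) Almost surely, each $\chi_{ja}\circ Z$ is $C^\beta$, with $u$th derivative bounded by $Lr_j^{-u}$ for $1\le u\le\beta$.

Section 4 derives (Z3) from path smoothness on tree spaces and quotients of manifolds.

**Theorem 2.** *Assume (M0), (M1), (Y0), (Z0), (Z1) and (Z3). Let $h=(\log n/N)^{1/(2\beta+1)}$ and $\tilde\mu(t)=\hat\mu_0(\lfloor Nt\rfloor/N)$. Then*
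$$E\sup_{t}d^2(\tilde\mu(t),\mu(t))\le C\left\{\left(\frac{\log n}{nm}\right)^{2\beta/(2\beta+1)}+\frac{\log n}n\right\}.$$

For $\beta=2$ this is the rate in Theorem 1 of Dai *et al.* (2021), although $\mu$ may now have corners.

**Theorem 3.** *Under the assumptions of Theorem 2 and Section 2.4,*
$$\sup_{s,t}E\|\hat\Gamma(s,t)-\Gamma(s,t)\|_F^2\le C\big\{(nm^2)^{-\beta/(\beta+1)}+n^{-1}\big\}.$$

This is the usual rate of bivariate smoothing, and we do not claim that it is minimax. It carries over to the squared errors of eigenvalues and, up to sign and a spectral gap factor, of eigenfunctions with simple eigenvalues (Bosq, 2000, Lemmas 4.2 and 4.3).

The last result concerns Hadamard spaces, that is, complete CAT(0) spaces. Part (i) is a routine consequence of Sturm (2003). Part (ii) shows that it cannot be improved.

**Theorem 4.** *(i) On every separable Hadamard space of diameter at most 1, under (Y0) and (Z1), some estimator has expected integrated squared error at most $C\{(nm)^{-2/3}+n^{-1}\}$, where $C$ depends only on $L$.*

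*(ii) There are one such space and an absolute constant $c>0$ such that, for all $n$ and $m$,*
$$\inf_{\hat\mu}\sup E\int_0^1d^2(\hat\mu(t),\mu(t))\,dt\ge c\big\{(nm)^{-2/3}+n^{-1}\big\}.$$
*The infimum is over all estimators. The supremum is over the models satisfying (Y0), with uniform times, in which every $Z_{il}$ is a geodesic of speed at most 1.*

The models in (ii) satisfy (M1) and (Z0)–(Z2). For each sample size the construction uses a finite three-dimensional simplicial complex. Hence $D$ in Theorem 1 cannot be replaced by the topological dimension.

## 4 | APPLICATIONS

### 4.1 | Time-evolving trees

Let $\mathcal M$ be a closed ball about the star tree in the CAT(0) tree space of Billera *et al.* (2001), with a fixed number of leaves. Let $\iota(y)$ list the lengths of all possible interior edges, with zeros for absent edges. Passing through the coordinatewise minimum of two trees shows that
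$$|\iota(y)-\iota(z)|\le d(y,z)\le\sqrt2\,|\iota(y)-\iota(z)|.$$
Thus (M0), (M1) and (Z0) hold.

**Proposition 1.** *Suppose that $Z$ is $L$-Lipschitz and that each edge length, wherever it is positive, is $C^\beta$ in time with derivatives bounded by $L$. Then (Z3) holds for suitable cutoffs and a larger $L$.*

*Proof.* Obtain $\iota_j$ from $\iota$ by replacing each coordinate $x$ with $x\zeta\{x/(c_0r_j)\}$. Here $\zeta$ is smooth with values in $[0,1]$, zero near 0 and one on $[1,\infty)$. For small $c_0$ we have $|\iota_j-\iota|\le r_j/10$. The curve $\iota_j\circ Z$ is $C^\beta$, with $u$th derivative $O(r_j^{1-u})$. Let $\chi_{ja}$ be a fixed smooth function of $|\iota_j-\iota(z_{ja})|/r_j$ that equals 1 up to $1.1$ and 0 from $1.3$ on. ∎

Trajectories may change topology freely. Geodesics qualify for every $\beta$, because an edge length is affine along a geodesic while it is positive.

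Suppose that the mean stays in a known maximal orthant $O$, with edge lengths at least a known $\ell_0>0$. Then Theorem 3 applies to the logarithm map $\Phi(x,y)=-\frac12\nabla_xd^2(x,y)$, studied by Barden *et al.* (2018). Indeed, $d^2(\cdot,y)$ is quadratic on $O$ when $y\in O$. Otherwise $d(x,y)=\min_{b\in\partial O}\{|x-b|+d(b,y)\}$, so this convex function is also semiconcave, with constant of order $1/\ell_0$. Hence $\Phi$ is Lipschitz in $x$. It is Lipschitz in $y$ by (1), and it has a Lipschitz extension to $\mathcal M^2$.

For comparison with local Fréchet regression, take a tripod with legs of length $1/2$, uniform times and $m=1$. With probability $3/4$, $Z$ rests at the tip of leg 1. Otherwise it runs from the tip of leg 2 to the tip of leg 3. The mean lies on leg 1, at distance $3/8-|t-1/2|/4$ from the center.

Give points of leg 1 positive coordinates and all other points negative ones. Whenever the local linear Fréchet estimate is within $1/8$ of $\mu(1/2)$, it equals the ordinary local linear smoother of these coordinates. For a nonnegative kernel, with $h\to0$ and $nh\to\infty$, that smoother has bias of exact order $h$ and asymptotically normal noise of order $(nh)^{-1/2}$. Its error is therefore not $o_P(n^{-1/3})$. Theorem 2 gives uniform error of order $(\log n/n)^{\beta/(2\beta+1)}$ for any chosen $\beta$.

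### 4.2 | Shapes, covariance matrices and compositions

Let $\mathcal N$ be a complete Riemannian manifold with curvature bounded below, and let $G$ be a compact group of isometries. Let $\mathcal M$ be a compact convex subset of $\mathcal N/G$. It satisfies (M0) and (M1)(b) (Burago *et al.*, 2001, Chapter 10). Examples include closed manifolds, Kendall's shape spaces, square-root compositions, and positive semidefinite matrices of bounded trace with the Bures–Wasserstein metric.

**Proposition 2.** *If $Z$ is the projection of a $C^\beta$ curve in $\mathcal N$ whose covariant derivatives up to order $\beta$ are bounded by $L$, then (Z1) and (Z3) hold for suitable cutoffs and a larger $L$.*

*Proof.* Pull back to $\mathcal N$ the indicator of the ball of radius $3r_j/2$ about $z_{ja}$. Average it against a normalized smooth kernel that depends only on distance. Give the kernel radius $c_0r_j$, with $c_0\le1/4$ below the injectivity radius near the compact preimage of $\mathcal M$. The result is $G$-invariant, has $u$th derivatives $O(r_j^{-u})$, and descends to a cutoff. ∎

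Under (Z0), Theorem 2 thus allows trajectories to cross singular strata and the cut locus of the mean.

## 5 | CONCLUDING REMARKS

Under our conditions, high curvature and stratification leave the integrated rate for the mean unchanged, whereas unbounded doubling dimension can slow it. The estimator requires $\beta$, a bound on $D$ and a global minimizer of (3). The smoothness conditions apply to the error curves as well as to the trajectories.

We do not know whether the Euclidean uniform rate holds on every space covered by Theorem 1. We have not treated prediction of individual trajectories, or logarithm-based principal components when the mean itself changes stratum.

## SUPPORTING INFORMATION

### Appendix A | Oscillation at a Fréchet mean

Write $\mathrm{osc}_r(f,y)=\sup\{|f(y')-f(y)|:d(y,y')\le r\}$.

**Lemma 1.** *Assume (M0) and (M1). Let $Y$ be a random point, let $\mu$ minimize $F(p)=E\,d^2(p,Y)$, and let $r>0$.*

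*(i) For every $p$,*
$$E\,\mathrm{osc}_r(f_{p\mu},Y)\le Cd(p,\mu)\sqrt r,\qquad E\,\mathrm{osc}^2_r(f_{p\mu},Y)\le Cd^2(p,\mu)\,r\log(e+1/r).$$

*(ii) If $F(q)-F(\mu)\ge d^2(q,\mu)/L$ for all $q$, then $E\,\Omega_r\le Cr^{1/(6D+2)}$, where*
$$\Omega_r=\sup\big\{\mathrm{osc}_r(f_{pq},Y)/d(p,q):\ p\ne q,\ F(q)\le F(\mu)+r\big\}.$$

*Proof.* In case (a), use (1). In case (b) we may take $r\le1$, because $\mathrm{osc}_r(f_{pq},y)\le4d(p,q)$.

Extend a geodesic from $q=\gamma(0)$ to $p=\gamma(\eta)$ as in (2), where $\eta=d(p,q)$. Put $u_y(s)=d^2(\gamma(s),y)-\lambda s^2$. For $\rho>0$, let
$$A(y)=2u_y(0)-u_y(\rho)-u_y(-\rho)\ge0 .$$
If $\rho\ge\eta$, concavity gives
$$\frac{u_y(\rho)-u_y(0)}\rho\le\frac{f_{pq}(y)}\eta-\lambda\eta\le\frac{u_y(0)-u_y(-\rho)}\rho .$$
The outer terms differ by $A(y)/\rho$, and each moves by at most $4r/\rho$ when $y$ moves by at most $r$. Therefore
$$\mathrm{osc}_r(f_{pq},y)/\eta\le\{A(y)+4r\}/\rho.\tag{4}$$
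This also holds for $\rho<\eta$, since $f_{pq}$ is 4-Lipschitz. Because $\mu$ minimizes $F$,
$$EA(Y)\le2\{F(q)-F(\mu)\}+2\lambda\rho^2.\tag{5}$$

For (i), take $q=\mu$ and $\rho=8r/x$. By (4), (5) and Markov's inequality,
$$P\{\mathrm{osc}_r(f_{p\mu},Y)>x\eta\}\le P\{A(Y)>4r\}\le32\lambda r/x^2 .$$
Integrating over $0<x\le4$ gives both bounds.

For (ii), take $\rho=\sqrt r$. Each admissible triple $(\gamma(-\rho),q,\gamma(\rho))$ lies within $C\rho$ of $\mu$ and has $EA(Y)\le C\rho^2$. By (M0), for $\varepsilon\le1$ there is an $\varepsilon\rho$-dense family of at most $C\varepsilon^{-3D}$ admissible triples. As $A$ is nonnegative and Lipschitz in the triple,
$$E\sup A(Y)\le C(\varepsilon\rho+\varepsilon^{-3D}\rho^2).$$
Choose $\varepsilon=\rho^{1/(3D+1)}$ and apply (4). ∎

### Appendix B | Proofs of Theorems 1 and 2

Assume (M0), (M1), (Y0), (Z0), (Z1) and $N^{-1/(2\beta+1)}\le h\le1$. Fix $t$, and write $\mu=\mu(t)$ and $I(u)=[t-u,t+u]\cap[0,1]$.

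**The design.** By (Y0), the eigenvalues of $E\hat B(t,u)$ are bounded away from 0 and $\infty$ for $u\le1$. Moreover $Nh_{jk}\ge N^{1/(2\beta+1)}$. By Bernstein's inequality there is an event $\mathcal E$, with $P(\mathcal E^c)\le CN^{-2}$, on which every $\hat B(t,h_{jk})$ has eigenvalues in $[c,C]$. On $\mathcal E$ the weights reproduce polynomials of degree below $\beta$, and $\sum_{i,l}|w_{il}|\le C$.

**The levels.** Let $\omega_0=2d(p,\mu)$, and let $\omega_j=\mathrm{osc}_{(L+4)r_j}(f_{p\mu},Z(t))$ for $j\ge1$. For $j\ge1$ the operator $\Delta_j$ annihilates constants, so we may subtract $f_{p\mu}(Z(t))$. This gives, for $s\in I(r_j)$,
$$\Delta_jf_{p\mu}(Z(s))=\sum_{j'\in\{j-1,j\}}\sum_ac_{j'a}\,\psi_{j'a}(Z(s)),\qquad|c_{j'a}|\le\omega_j.\tag{6}$$
The coefficients do not depend on $s$, and by (M0) at most $C$ of them are needed. The same holds for $j=0$ with $j'=-1$ omitted. Lemma 1 gives
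$$E\omega_j\le Cd(p,\mu)\sqrt{r_j},\qquad E\omega_j^2\le Cd^2(p,\mu)(j+1)r_j.\tag{7}$$
We also have $|\Delta_jf_{pq}|\le C\min\{r_j,d(p,q)\}$ everywhere.

Put $m_{jp}(s)=E\Delta_jf_{p\mu}(Z(s))$. On $\mathcal E$,
$$\hat F_k(p,t)-\hat F_k(\mu,t)=F(p,t)-F(\mu,t)+R(p)+W(p),$$
where
$$R(p)=\sum_{j\le J}\Big\{\sum_{i,l}w_{il}(t,h_{jk})m_{jp}(T_{il})-m_{jp}(t)\Big\}+E(S_Jf_{p\mu}-f_{p\mu})(Z(t)),$$
$$W(p)=\sum_{j\le J}e_1^{\mathrm T}\hat B(t,h_{jk})^{-1}W_j(p),\qquad W_j(p)=\frac1{Nh_{jk}}\sum_{i,l}U_{il}\{\Delta_jf_{p\mu}(Y_{il})-m_{jp}(T_{il})\}.$$

**Lemma 2.** *Let $\sigma_k^2=2^k/(Nh)+1/n$. Suppose that $b$ is a number such that $|R(p)|\le b\,d(p,\mu)$ for all $p$ on $\mathcal E$. Then, for $x\ge1$,*
$$P\big[\mathcal E\cap\{d(\hat\mu_k(t),\mu)>C(b+\sigma_k\sqrt x)\}\big]\le e^{-x}.$$

*Proof.* Let $p,q$ lie within $\delta\le1$ of $\mu$, and put $\eta=d(p,q)/\delta$. On the window, $\Delta_jf_{pq}(Z(s))$ is bounded by
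$$v_\infty=C\min(r_j,\eta)\le C\eta^{\vartheta/2}r_j^{1-\vartheta/2}.$$
By (6) and (7), its $L^2$ norm is at most
$$v_2=C\delta\min\big\{\eta,\sqrt{(j+1)r_j}\big\}\le C\delta\,\eta^{\vartheta/2}r_j^{1/2-\vartheta/4}\sqrt{j+1}.$$

The increment $W_j(p)-W_j(q)$ is a sum of independent centered subject terms $\zeta_i$. Let $n_i$ count the visits of subject $i$ in the window. Conditionally on the times, Minkowski's inequality gives, for integers $\alpha\ge2$,
$$E(|\zeta_i|^\alpha\mid T)\le\{Cn_i/(Nh_{jk})\}^\alpha v_2^2v_\infty^{\alpha-2}.$$
The binomial moments satisfy $En_i^\alpha\le\alpha!\,En_i\,(1+En_i)^{\alpha-1}$, and $En_i\le2Lmh_{jk}$. Hence
$$\sum_iE|\zeta_i|^\alpha\le\alpha!\,C^\alpha v_2^2\tau\,(v_\infty\tau)^{\alpha-2},\qquad\tau=\frac1{Nh_{jk}}+\frac1n\le\sigma_k^2r_j^{\vartheta-1}.$$
Bernstein's inequality now bounds the $L^\alpha$ norms, for all $\alpha\ge1$:
$$\|W_j(p)-W_j(q)\|_\alpha\le C(v_2\sqrt{\tau\alpha}+v_\infty\tau\alpha)\le C\eta^{\vartheta/2}r_j^{\vartheta/4}\sqrt{j+1}\,\big(\delta\sigma_k\sqrt\alpha+\sigma_k^2\alpha\big).$$

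Chain from $W_j(\mu)=0$ along $2^{-u}\delta$-nets of the ball, which have at most $C2^{uD}$ points. For $\alpha\ge4D/\vartheta$, the series $\sum_u2^{uD/\alpha-u\vartheta/2}$ is bounded. Summing also over $j$ gives
$$\Big\|1_{\mathcal E}\sup_{d(p,\mu)\le\delta}|W(p)|\Big\|_\alpha\le C\big(\delta\sigma_k\sqrt\alpha+\sigma_k^2\alpha\big).\tag{8}$$
By monotonicity, (8) extends to all $\alpha\ge1$ and $\delta>0$.

Put $\hat\delta=d(\hat\mu_k(t),\mu)$. On $\mathcal E$, (Z0) gives $\hat\delta^2/L\le b\hat\delta+|W(\hat\mu_k(t))|$. Thus $\hat\delta>2Lb$ forces $|W(\hat\mu_k(t))|\ge\hat\delta^2/(2L)$.

Let $\delta_u=2^uC_0\sigma_k\sqrt x$. Apply (8) with $\delta=\delta_u$ and $\alpha=4^ux$, and use Markov's inequality. For large $C_0$, the probability that $\mathcal E$ holds, $\hat\delta>2Lb$ and $\delta_{u-1}<\hat\delta\le\delta_u$ is at most $e^{-4^ux}$. Sum over $u\ge1$. ∎

**Lemma 3.** *(i) Under (Z3), Lemma 2 applies with $k=0$ and $b=Ch^\beta$.*

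*(ii) Under (Z2), with $\beta=2$ and the default cutoffs, it applies with $b=Ch^2\{1+4^{-k}M(t)\}$, where $M$ is deterministic and $\mathrm{Leb}\{M>x\}\le C/x$. For $k=J$ it applies with $b=Ch^2$.*

*Proof.* Write $\delta=d(p,\mu)$. By Lemma 1, the last term of $R(p)$ is at most $C\delta\sqrt{r_J}\le C\delta h^\beta$ in absolute value.

In both cases $\psi_{ja}\circ Z$ is $C/r_j$-Lipschitz. By (6) and (7), a level with $h_{jk}=r_J$ therefore contributes at most $C\delta r_J/\sqrt{r_j}$. These contributions sum to at most $C\delta h^\beta$. This settles $k=J$, and leaves the levels with $h_{jk}=2^{-k}hr_j^{1-\vartheta}$.

(i) By (Z3), (6) and (7), $|m_{jp}^{(\beta)}|\le C\delta r_j^{1/2-\beta}$ on $I(r_j)$. Level $j$ contributes at most $C\delta h^\beta r_j^{1/2-\beta\vartheta}$, which is summable.

(ii) Consider the random measure
$$V_j=\sum_{j'\in\{j-1,j\}}\sum_a|(\psi_{j'a}\circ Z)''|$$
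on $(0,1)$, with derivatives in the sense of distributions. Partition $(0,1)$ into $2^j$ intervals $Q$ of length $r_j$. We claim that $V_j(Q)\le C/r_j$.

On the $r_j$-neighborhood of $Q$, at most $C$ cutoffs of levels $j-1$ and $j$ are active along $Z$. For each of them, $v=d^2(z_{j'a},Z)/r_{j'}^2$ satisfies $|v'|\le C/r_j$ there. By (Z2), $\pm v'(s)+2Ls/r_{j'}^2$ is monotone, so $v'$ has total variation at most $C/r_j$ on that neighborhood. Each $\psi_{j'a}\circ Z$ is a smooth function of these $v$. Its first two derivatives with respect to them are bounded, because the denominator is at least 1. The claim follows.

Let $t_Q$ be the midpoint of $Q$. Let $\Omega_Q$ be the variable $\Omega_r$ of Lemma 1 for $Y=Z(t_Q)$ and $r=8Lr_j$, except that $\Omega_Q=1$ when $j=0$. If $Q$ meets $I(r_j)$, then $|t-t_Q|\le2r_j$. Since $F(p,\cdot)$ is $2L$-Lipschitz,
$$F(\mu(t),t_Q)\le\min_pF(p,t_Q)+r .$$
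Also, the ball defining $\omega_j$ lies within $r$ of $Z(t_Q)$. Hence $\omega_j\le2\delta\Omega_Q$.

Define deterministic measures, which depend on neither $p$ nor $t$, by
$$\nu_j(\cdot)=\sum_QE\{\Omega_QV_j(\cdot\cap Q)\},\qquad\nu=\sum_{j\ge0}r_j^{2-3\vartheta}\nu_j .$$
Here $1/(6D+2)=4\vartheta$. By Lemma 1(ii), $\nu_j$ has mass at most $Cr_j^{4\vartheta-2}$, so $\nu$ has mass at most $C$. The Hardy–Littlewood inequality gives the stated bound for $M(t)=\sup_{u>0}\nu(I(u))/u$.

By (6), $m_{jp}$ differs from its chord on $I(h_{jk})$ by at most
$$C\delta h_{jk}\,\nu_j(I(h_{jk}))\le C\delta h_{jk}^2r_j^{3\vartheta-2}M(t)=C\delta\,4^{-k}h^2r_j^\vartheta M(t).$$
The weights reproduce the chord, and these bounds are summable in $j$. ∎

*Proof of Theorem 1.* Put $e_k=d(\hat\mu_k(t),\mu(t))$. Let $k^*=k^*(t)$ be the least $k\le J$ with $2^{5k/2}\ge M(t)$, or $J$ if there is none. For $k\ge k^*$, Lemmas 2 and 3 give
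$$P\big[\mathcal E\cap\{e_k>C2^{k/2}\epsilon\sqrt x\}\big]\le e^{-x},\qquad x\ge1 .$$
Thus $\xi=\max_{k\ge k^*}(e_k-\pi_k)_+$ satisfies
$$E\xi^21_{\mathcal E}\le C\epsilon^2\sum_k2^ke^{-ck^2}\le C\epsilon^2 .$$

The triangle inequality gives $\mathrm{crit}(\hat k)\le\mathrm{crit}(k^*)\le\pi_{k^*}+2\xi$. If $\hat k\ge k^*$, then $e_{\hat k}\le\mathrm{crit}(\hat k)+\xi$. If $\hat k<k^*$, then $e_{\hat k}\le\mathrm{crit}(\hat k)+2\pi_{k^*}+e_{k^*}$. In both cases $e_{\hat k}\le4\pi_{k^*}+3\xi$.

Finally, $\mathrm{Leb}\{k^*\ge k\}\le C2^{-5k/2}$, so
$$\int_0^1\pi_{k^*(t)}^2\,dt\le C\epsilon^2\sum_k(k+1)^22^{-3k/2}\le C\epsilon^2 .$$
The event $\mathcal E^c$ contributes at most $CN^{-2}$ at each $t$. ∎

*Proof of Theorem 2.* Apply Lemmas 2 and 3(i) with $x=2\log N\le4\log n$ at the $N+1$ grid points. Outside an event of probability $C/N$, all squared errors on the grid are at most $C(h^{2\beta}+\sigma_0^2\log n)$. Between grid points, (Z0) and (Z1) give $d^2(\mu(s),\mu(t))\le4L^2|s-t|$. ∎

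### Appendix C | Proof of Theorem 3

Write $\epsilon_\Gamma^2=h_\Gamma^{2\beta}+1/n$. Then $h_\Gamma^{2\beta}=1/(nm^2h_\Gamma^2)$, and so $1/(Nh_\Gamma)\le\epsilon_\Gamma^2$. Lemmas 2 and 3(i) give
$$E\,d^2(\check\mu(t),\mu(t))\le C\{N^{-2\beta/(2\beta+1)}+n^{-1}\}\le C\epsilon_\Gamma^2 .$$
Since $\Phi$ is Lipschitz, it suffices to condition on $\check\mu$ and estimate one entry of $E\{\varphi_s(Z_{11}(s))\varphi_t(Z_{12}(t))^{\mathrm T}\}$.

We have $|S_j\varphi_t-\varphi_t|\le Cr_j$. Hence $|g_j|\le Cr_j$, and the omitted levels contribute $O(h_\Gamma^\beta)$. All bandwidths satisfy $Nh'_j\ge\sqrt n$. Outside an event of probability $C/n$, all the matrices $\hat B$ therefore have eigenvalues in $[c,C]$. The truncation controls the error on the exceptional event.

Level $j$ equals $e_1^{\mathrm T}\hat B(s,h_j')^{-1}\hat A_j\hat B(t,h_j')^{-1}e_1$, where
$$\hat A_j=\frac1{nm(m-1)h_j'^2}\sum_i\sum_{l\ne l'}U\Big(\frac{T_{il}-s}{h'_j}\Big)U\Big(\frac{T_{il'}-t}{h'_j}\Big)^{\mathrm T}g_j(Y_{il},Y_{il'}).$$
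The number of contributing pairs in one subject has second moment at most $C\{(mh'_j)^2+(mh'_j)^4\}$. Thus
$$E\|\hat A_j-E\hat A_j\|^2\le Cr_j^2\{1/(nm^2h_j'^2)+1/n\}\le Cr_j^{2\vartheta}\epsilon_\Gamma^2 .$$
Also $\|E\hat A_j\|\le Cr_j$ and $E\|\hat B-E\hat B\|^2\le C/(Nh'_j)$. Replacing all three matrices by their expectations therefore costs at most $Cr_j^\vartheta\epsilon_\Gamma$ in $L^2$.

What remains is a smooth of $G_j(u,v)=Eg_j(Z_{11}(u),Z_{12}(v))$ by a product of two kernels. Each has bounded $L^1$ norm and reproduces polynomials of degree below $\beta$. By (Z3) and $\sum_a\psi_{ja}=1$, the $\beta$th derivative of $G_j$ in either variable is $O(r_j^{1-\beta})$. Smoothing one variable at a time gives bias at most $Ch_\Gamma^\beta r_j^{1-\beta\vartheta}$. Sum over $j$. ∎

### Appendix D | Proof of Theorem 4

**Upper bound.** Divide $[0,1]$ into bins of length $h\asymp N^{-1/3}$. In each bin, keep the lowest-indexed visit of every subject seen there. The number $n'$ of retained responses is binomial, with mean at least $c\min(n,Nh)$. Given $n'$, they are i.i.d. from a mixture of the laws of $Z(s)$ over the bin.

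Their inductive mean has mean squared distance at most $1/n'$ from the Fréchet mean of that mixture (Sturm, 2003, proof of Theorem 4.7). Use any point if $n'=0$. Fréchet means are 1-Lipschitz for the Wasserstein distance $W_1$ (Sturm, 2003, Theorem 6.3), so the mixture mean is within $Lh$ of $\mu(t)$ throughout the bin. The risk is at most $C\{h^2+1/(Nh)+1/n\}$.

**Lower bound.** Notation from here on is local. We turn zigzag paths into geodesics by joining a short segment to a graph of large girth. Cones over such graphs are a known source of unusual CAT(0) spaces, following Gromov; see Kondo (2012). References marked BH are to Bridson and Haefliger (1999).

*Step 1: the complex.* Let $K\ge1$ be an integer and $h=1/K$. The graph $H$ has vertices $(k,w)\in\mathbb Z^2$ with $|k|\le3K$ and $|w|\le K$. Join $(k,w)$ to $(k+1,w')$ when $|w-w'|\le2$. At each vertex put
$$u=kh,\qquad f=wh,\qquad R=(2000+13u^2-f^2)^{1/2},$$
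and extend $u$ and $f$ linearly along edges.

Fix a line in $\mathbb R^3$ and call its segment $[-h,h]$ the *axis*. Across an edge of $H$, $f$ changes by at most $2h$ and $R$ by at most $h$. We can therefore place the two endpoints at distance $3h$ from each other, each with coordinate $f$ along the line and distance $R$ from it. Together with the axis they span a nondegenerate tetrahedron.

For a finite connected regular cover $\tilde H$ of $H$, take one such tetrahedron for each edge of $\tilde H$. Glue them along the triangles spanned by the axis and the vertices. Call the resulting length space $\mathcal M_K$.

The map recording the coordinate along the line and the distance from it is 1-Lipschitz, and it is isometric on each shared triangle. Distances to the axis are thus Euclidean. With $o$ the center of the axis,
$$d^2(p,y)=p^2-2pf(y)+d^2(o,y),\qquad p\in[-h,h],\ y\in\tilde H.\tag{9}$$
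Every point lies within 47 of $o$.

*Step 2: nonpositive curvature.* The shapes of the simplices depend only on $H$. By BH (Theorems I.7.19 and I.7.28), any two points are joined by a geodesic contained in at most $N_0$ tetrahedra, with $N_0$ independent of the cover. Free groups are residually finite, so we can choose a nontrivial cover of girth greater than $6N_0$.

Any four points, together with six geodesics joining them, then lie in the union of the tetrahedra over a forest. This union is built by successively gluing a tetrahedron along a triangle or along the axis. It is CAT(0) by Reshetnyak's theorem (BH, II.11.1), and its length metric agrees with $d$ on the four points. So $\mathcal M_K$ satisfies the CAT(0) four-point condition and is CAT(0) (BH, II.1.11).

*Step 3: geodesics.* We show that every path in $\tilde H$ along which $k$ increases is a geodesic. Let $y^-,y,y^+$ be consecutive vertices. By (9), for $p$ on the axis,
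$$d^2(p,y^-)+d^2(p,y^+)-2d^2(p,y)\ge26h^2-8h^2=2(3h)^2 .$$
Let $e^\pm$ be the unit vectors from $y$ toward $y^\pm$, each in its own tetrahedron. By the law of cosines,
$$\langle e^-,z-y\rangle+\langle e^+,z-y\rangle\le0\tag{10}$$
for $z$ on the axis. By linearity, (10) holds on the whole triangle spanned by the axis and $y$.

Take points $x^\pm$ on the two edges, close to $y$. A shortest path from $x^-$ to $x^+$ leaves the first tetrahedron at some point $z$ of this triangle. It enters the second through the same triangle, which is isometrically embedded. By (10), its length is at least
$$\sum_\pm|x^\pm-z|\ge\sum_\pm\big\{|x^\pm-y|-\langle e^\pm,z-y\rangle\big\}\ge\sum_\pm|x^\pm-y| .$$
So the path is a local geodesic, and in a CAT(0) space it is a geodesic.

*Step 4: a reproducing kernel.* An observation reveals the edge on which it lies. To keep the slope of that edge from revealing the signal, we use a continuum of speeds.

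Choose a real even Schwartz function $\psi_0$ with $\|\psi_0\|_\infty\le1/4$ whose Fourier transform equals 1 on some interval $[-B,B]$. Dilation provides one. The map
$$\phi\mapsto1_{[-1,1]}(\psi_0*\phi-\psi_0)$$
is a contraction on $L^\infty[-1,1]$. With $\phi$ its fixed point, put $\psi=\psi_0+\phi-\psi_0*\phi$. Then $\psi$ vanishes on $[-1,1]$, $s^2\psi(s)$ is bounded, and the Fourier transform of $\psi$ equals 1 on $[-B,B]$.

Let $M=\lfloor BK/(2\pi)\rfloor$. Every 1-periodic trigonometric polynomial $G$ of degree below $M$ satisfies
$$\int\psi(s)G(t+sx)\,ds=G(t),\qquad|x|\le h.\tag{11}$$
For $\omega\in\{0,1\}^M$, take the Fejér interpolant
$$G_\omega(t)=\sum_{i=1}^M\omega_i\left[\frac{\sin\{\pi M(t-i/M)\}}{M\sin\{\pi(t-i/M)\}}\right]^2 .$$
It has degree below $M$, takes values in $[0,1]$, and equals $\omega_i$ at $i/M$. Each residue class modulo $M$ contains at most two of its frequencies, so Parseval's identity gives
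$$\int_0^1(G_\omega-G_{\omega'})^2\ge\frac1{2M}\sum_i|\omega_i-\omega_i'|.\tag{12}$$

*Step 5: random geodesics.* Draw three independent variables: $a$ uniform on $[-2,2]$, $V$ uniform on $[-1,1]$, and an integer $v$ with probabilities $\varpi(v)\propto(K-|v|)_+^2$. Let $\zeta(u)=(1-|u|)_+$ and
$$b_k=2c_0\,\zeta(kh)\,V^{-2}\psi(1/V)\,G_\omega\{(kh-a)/V\}.$$
The absolute constant $c_0\in(0,1]$ is chosen so that $|b_k|\le1/2$.

Given these variables, let $(\xi_k)$ be a Markov chain of signs with
$$P(\xi_k=x,\ \xi_{k+1}=x')=(1+b_kx+b_{k+1}x')/4 .$$
These pair laws have consistent marginals, so the chain exists. Lift the path through the vertices $(k,v+\xi_k)$ to $\tilde H$, choosing uniformly among its lifts. Let $Z(t)$ be the point of the lift with $u=a+Vt$. By Step 3, $Z$ is a geodesic of speed at most 3.

Fix $t$ and condition on $u=a+Vt\in(kh,(k+1)h)$. If $|u|<1$, then $V$ is still uniform, so $1/V$ has density $1/(2s^2)$ on $|s|\ge1$. Since $(kh-a)/V=t+(kh-u)/V$, (11) shows that $(\xi_k,\xi_{k+1})$ has conditional law
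$$(1+\alpha_kx+\alpha_{k+1}x')/4,\qquad\alpha_k=c_0\zeta(kh)G_\omega(t).\tag{13}$$
This holds trivially when $|u|>1$. In both cases $v$ is independent of the pair.

The deck group acts by isometries, preserves the law of $Z(t)$, and fixes exactly the axis. The unique Fréchet mean thus lies on the axis. By (9) and (13),
$$\mu_\omega(t)=Ef(Z(t))=c_0hG_\omega(t)\,E\zeta(a+Vt)=c_0hG_\omega(t)/4.\tag{14}$$

*Step 6: information.* Let all $N$ curves be independent. An observation is uniform on its fiber over $H$, so $(T,u,w,w')$ is sufficient, where $w=v+\xi_k$ and $w'=v+\xi_{k+1}$. The law of $(T,u)$ does not depend on $\omega$.

By (13), the likelihood ratio against $\omega=0$ is $1\pm(\alpha_k-\alpha_{k+1})=1+O(h)$ when $w\ne w'$. When $w=w'$, it is
$$1+(\alpha_k+\alpha_{k+1})\frac{\varpi(w-1)-\varpi(w+1)}{\varpi(w-1)+\varpi(w+1)} .$$
The $\chi^2$ divergence for one observation is therefore at most
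$$Ch^2+C\sum_w\big\{\sqrt{\varpi(w-1)}-\sqrt{\varpi(w+1)}\big\}^2\le Ch^2 .$$
Hence the Kullback–Leibler divergence for the sample is at most $CN/K^2$.

Take $K=\lceil C_1N^{1/3}\rceil$ with $C_1$ large. Then $M\ge8$, and the divergence is an arbitrarily small multiple of $M$. The Varshamov–Gilbert lemma gives at least $2^{M/8}$ nonzero vectors $\omega$ that differ from 0 and from each other in at least $M/8$ places. By (12) and (14), the corresponding mean curves have integrated squared distance at least $ch^2$. Fano's inequality gives minimax risk at least $cN^{-2/3}$ (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

*Step 7: one space.* Glue all the $\mathcal M_K$ at their centers $o$ and divide distances by 100. The result is a separable Hadamard space of diameter below 1 (BH, II.11.3). Each $\mathcal M_K$ is closed and convex in it, so the means and the bound above persist.

For the term $1/n$, let all curves of a subject rest at the same one of two fixed distinct points, chosen with probabilities $\theta$ and $1-\theta$. The mean divides the connecting geodesic in the corresponding proportion. Estimating $\theta$ from $n$ Bernoulli trials has minimax squared risk at least $c/n$. ∎
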